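# Limits of cross-validated density estimation when discrete variables are treated as continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares cross-validation for the mixed-data kernel density estimator when $q$ integer-valued variables are treated as continuous, alongside $p$ variables with twice differentiable conditional densities. Splitting the sample on the integer variables gives an integrated squared error of order $n^{-4/(4+p)}$, and we ask whether cross-validation recovers this rate. For the Gaussian kernel we prove a bound valid for every sample. Wherever the criterion is stationary under a common rescaling of the bandwidths, the average window holds $O(n^{4/(4+p+q)})$ observations, and we identify the best asymptotic constant. For a fixed law with finitely many integer values, we then show that any method of breaking ties that does not use the continuous variables leaves an error of order at least $n^{-4/(4+p+q)}$ at every stationary point. If instead the ties are kept and their bandwidths shrink polynomially, all the other bandwidths are distorted. For a fixed law and a symmetric, Lipschitz, rapidly decreasing probability kernel $w$ peaked at zero, the error has exact order $n^{-2/(2+p)}$. Among such kernels, peaked or not, the optimal rate survives if and only if $w(0)=\int w^2$.

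## 1. Introduction and background

Kernel estimators for mixed data require the user to sort the variables into categorical and continuous ones. Age in years fits either description, and it is often put in the second group. Li and Racine [7], who developed the theory of least-squares cross-validation for these estimators, do this in their own application. Their theory assumes that the $d$ variables treated as continuous have a density. It yields bandwidths of order $n^{-1/(4+d)}$ and squared errors of order $n^{-4/(4+d)}$. If only $p<d$ of the variables are really continuous, the better order $n^{-4/(4+p)}$ is available. One might expect cross-validation to find it, since a very small bandwidth turns a continuous kernel into an indicator weight.

Several results encourage this expectation. Stone [14] proved that cross-validation is asymptotically optimal without any smoothness of the density. Hall, Racine and Li [5] showed that its conditional version removes irrelevant variables and so escapes the nominal dimension; see also Ouyang, Li and Racine [11]. Efromovich [3] showed that discrete variables with fixed support do not affect minimax rates, and Norets and Pelenis [10] treated growing supports. Nagler [8] proved that a continuous kernel estimator attains these rates after noise is added to the discrete variables, provided their bandwidths stay away from zero. His theory concerns nonrandom bandwidths.

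On the other hand, ties are known to drive the univariate criterion to $-\infty$ as the bandwidth vanishes (Silverman [13], Chiu [2]). Żychaluk and Patil [16] modify cross-validation for tied data, and Saha and Ramdas [12] separate repeated values before smoothing. We know of no earlier determination of what tied variables do to the rates of the *other* bandwidths, and of no lower bound covering arbitrary ways of breaking the ties.

In this paper we answer both questions. Let $d=p+q$. For the Gaussian kernel we show that, whatever the sample, a stationary point of the criterion has at most $O(n^{4/(4+d)})$ observations per window. Thus the local sample size found in [7] cannot be improved at such a point by any special structure in the data. The nearest precedent is Terrell's maximal smoothing principle [15], which bounds the asymptotically optimal bandwidth of a smooth density. Our bound concerns the selected bandwidths and needs no density. Its proof combines the Fourier form of the criterion (see [2,13]) with an inequality of Nash type [9].

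For a fixed law with finitely many integer values and smooth conditional densities, and with the Gaussian kernel, we obtain the following orders of integrated squared error.

| Treatment of the $q$ integer variables | Error after cross-validation |
|---|---|
| Indicator weights | $n^{-4/(4+p)}$ |
| Continuous, ties broken without using the other continuous variables | at best $n^{-4/(4+p+q)}$ at any stationary point |
| Continuous, ties kept, their bandwidths polynomially small | $n^{-4/(4+2p)}$ |

Section 2 gives the bounds that place no restriction on the $q$ variables. Section 3 turns to integer-valued data. Section 4 returns to the application in [7], and Section 5 lists open questions. The proofs are in the appendices.

## 2. Cross-validation with arbitrary data

Let $X_i$ be a vector of $k\ge0$ categorical variables, the $t$th having $c_t\ge2$ levels. Its range $\mathcal D$ has $N$ cells. The variables treated as continuous are $U_i=(A_i,Y_i)\in\mathbb R^q\times\mathbb R^p$, with bandwidths $b=(g,h)\in(0,\infty)^d$. Write $Z_i=(X_i,U_i)$.

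The kernel $L(x,x')$ of Aitchison and Aitken [1] is the product over $t$ of $1-\lambda_t$ if $x_t=x_t'$, and of $\lambda_t/(c_t-1)$ otherwise. Here $0\le\lambda_t\le(c_t-1)/c_t$. Put

$$K(z,z')=L(x,x')\prod_{l=1}^d\frac1{b_l}w\Big(\frac{u_l-u_l'}{b_l}\Big),\qquad \hat f(z)=\frac1n\sum_iK(z,Z_i),\tag{2.1}$$

$$CV(b,\lambda)=\|\hat f\|^2-\frac2{n(n-1)}\sum_{i\ne j}K(Z_i,Z_j).\tag{2.2}$$

Throughout, $\|\cdot\|$ is the $L^2$ norm, with summation over discrete arguments. The average number of observations in a window is

$$\mathcal N(b,\lambda)=\frac1n\sum_{i,j}\frac{K(Z_i,Z_j)}{K(Z_i,Z_i)}.\tag{2.3}$$

Let $C_d$ be the least constant such that

$$\|u\|^2\le C_d\|\Delta u\|^{2d/(4+d)}\tag{2.4}$$

for all probability densities $u\in H^2(\mathbb R^d)$. It is finite by Nash's argument [9]: splitting the Fourier integral at radius $r$ gives $\|u\|^2\le Cr^d+r^{-4}\|\Delta u\|^2$. Define $a_d=C_d(8\pi^2d)^{d/(4+d)}$.

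**Theorem 2.1.** *Let $w$ be the standard normal density and $n\ge2$.*

(i) *For every sample, and every $(b,\lambda)$ with $\frac{d}{dt}CV(tb,\lambda)|_{t=1}\le0$,*

$$\mathcal N(b,\lambda)^{1/2}\le a_d^{1/2}n^{2/(4+d)}+(d/2)^{1/2}.$$

(ii) *The constant $a_d$ is best possible. For each $\epsilon>0$ and all large $n$, there is a sample with $k=0$ whose criterion, as a function of one common bandwidth, has a local minimum with $\mathcal N\ge(a_d-\epsilon)n^{4/(4+d)}$.*

Part (i) covers every local minimum that is not on a lower boundary of the search region, for scalar or vector bandwidths. It also bounds the bandwidths themselves. Suppose that a quarter of the $U_i$ lie in a fixed cube. Cutting the cube into boxes with sides $\min(b_l,1)$ and applying Cauchy–Schwarz to the counts in each box and cell gives $\mathcal N\ge cn\prod_l\min(b_l,1)$. Hence

$$\prod_{l=1}^d\min(b_l,1)\le Cn^{-d/(4+d)}.\tag{2.5}$$

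This leaves open the possibility that the bandwidths for $Y$ have the right order $n^{-1/(4+p)}$. The next theorem excludes it. We call $(b,\lambda)$ *stationary* if $\partial CV/\partial b_l=0$ for every $l$, and if each $\lambda_t$ either is an endpoint of its range or satisfies $\partial CV/\partial\lambda_t=0$.

Fix $B<\infty$. Let $\mathcal F$ be the class of densities $u$ on $\mathbb R^p$ such that $u$ and its one-dimensional marginals are bounded by $B$, $\|\partial_j^2u\|\le B$ for every $j$, and $\int_{|y|\le B}u\ge1/2$. Fat tails are allowed.

**Assumption (A).** The $X_i$ and $A_i$ are arbitrary nonrandom points. The $Y_i$ are independent, with densities $f_i\in\mathcal F$.

**Theorem 2.2.** *Let $w$ be the standard normal density and let (A) hold. With probability at least $1-C/n$, every stationary point with $\max_jh_j\le1$ satisfies*

$$\min_{j\le p}h_j\ge c\,n^{-1/(4+p+q)}.$$

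*The constants $c,C>0$ depend only on $p,q,\mathcal D$ and $B$.*

Both theorems are proved in Appendix A. The $A_i$ may lie on a lattice, near a lattice or on a curve, in a way that changes with $n$. Each of their coordinates still counts as a full dimension. If the $A_i$ are bounded, Theorem 2.2 and (2.5) also give $\prod_l\min(g_l,1)\le Cn^{-q/(4+d)}$ with probability tending to one. So at these points the $g_l$ cannot all stay away from zero, as they do in the theory of [8].

## 3. Cross-validation with integer-valued data

We now let $A$ take values in $\mathbb Z^q$ and write $f(x,a,y)$ for the mixed density. The estimate of $f$ implied by (2.1), and its error, are

$$\tilde f(x,a,y)=\int_{a+[-1/2,1/2)^q}\hat f(x,v,y)\,dv,\qquad J=\|\tilde f-f\|^2.\tag{3.1}$$

Let $\tau=P(A_1=A_2)$ and $\nu=n\tau$. Thus $\nu$ is essentially the expected number of ties per observation.

**Assumption (B1).** (i) The $(X_i,A_i,Y_i)$ are i.i.d., $p\ge1$, and all conditional densities of $Y$ given $(X,A)$ belong to $\mathcal F$. (ii) The law may depend on $n$, but $p,q,\mathcal D,B$ are fixed and $\nu\to\infty$.

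### 3.1. Breaking the ties

Replace the $A_i$ in (2.1) and (2.2) by points $A_i^*\in\mathbb R^q$. These may be computed in any way from $(X_i,A_i)_{i\le n}$ and independent randomness. This includes noise of any shape or size, and deterministic spreading of tied values.

**Theorem 3.1.** *Let $w$ be the standard normal density. Let (B1) hold with a fixed law under which $A$ takes finitely many values.*

(i) *There is a $c>0$, not depending on the rule that produces the $A_i^*$, such that with probability tending to one every stationary point has $J\ge cn^{-4/(4+p+q)}$. This remains true if only $h$ is retained and $\tilde f$ is recomputed from the original $A_i$ with any $g$ and $\lambda$.*

(ii) *Suppose that $A_i^*-A_i$ is i.i.d. noise with a fixed $C^2$ density supported in $[-1/2,1/2]^q$. Then, with probability tending to one, some local minimum of $CV$ has $J\le Cn^{-4/(4+p+q)}$.*

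When no coordinate has ties, a global minimum exists and is covered by (i). Indeed, $CV$ is then positive once any $b_l$ is small enough, whatever the other parameters are. It tends to zero when some $b_l\to\infty$ with the others bounded below. It is negative when all the $b_l$ are large and all the $\lambda_t$ are maximal.

### 3.2. Keeping the ties

**Assumption (B2).** (i) $w$ is a symmetric Lipschitz probability density with $w(v)=O(|v|^{-r})$ for every $r$. (ii) $\hat g$ is any data-dependent vector with $P(\max_l\hat g_l\le n^{-\delta})\to1$ for some $\delta>0$. The pair $(\hat h,\hat\lambda)$ minimizes $CV$ at $g=\hat g$, over $h\in[n^{-1},1]^p$ and all $\lambda$.

The shrinking search range in [7] imposes this upper bound on $\hat g$. Part (iv) below shows that it also arises without being imposed. Write

$$R=\int w^2,\qquad\sigma^2=\int v^2w(v)\,dv,\qquad\gamma=\{w(0)/R\}^q.$$

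We allow $q=0$, in which case $\tau=\gamma=1$. For $\gamma>1$ define the benchmarks

$$V_*=\Big[\frac{R^p\{2(\gamma-1)\sigma^2\}^{p/2}}n\prod_{j=1}^p\|\partial_jf\|\Big]^{2/(2+p)},\qquad h_j^*=\frac{V_*^{1/2}}{\{2(\gamma-1)\sigma^2\}^{1/2}\|\partial_jf\|},\tag{3.2}$$

where $\partial_j=\partial/\partial y_j$. For random quantities, $\asymp$ means that the ratio lies between two positive constants with probability tending to one.

**Theorem 3.2.** *Under (B1) and (B2), the following hold at $(\hat g,\hat h,\hat\lambda)$.*

(i) *If $\gamma>1$, then $\hat h_j\asymp\nu^{-1/(2+p)}$ and $J/\|f\|^2\asymp\nu^{-2/(2+p)}$. Suppose also that $\|f-f^{(t)}\|^2\ge c\tau$ for each $t\le k$ and a fixed $c>0$, where $f^{(t)}$ is $f$ averaged over $x_t$. Then $\hat h_j/h_j^*\to1$ and $J/V_*\to1$ in probability.*

(ii) *If $\gamma=1$, then $\hat h_j\asymp\nu^{-1/(4+p)}$ and $J/\|f\|^2\asymp\nu^{-4/(4+p)}$. The ratio of $J$ to its minimum over the range of $(h,\lambda)$ tends to one in probability.*

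(iii) *If $\gamma<1$, then $J/\|f\|^2\ge c>0$ with probability tending to one.*

*Moreover, under (B1) and (B2)(i):*

(iv) *If $\gamma>1/2$ and $0<\underline g\le n^{-p-2}$, then any minimizer of $CV$ over $g\in[\underline g,\infty)^q$, $h\in[n^{-1},1]^p$ and $\lambda$ satisfies (B2)(ii).*

Appendix B contains the proofs. The mechanism is that, as $g\to0$, a tied pair enters the first term of (2.2) with weight $R^q$ and the second with weight $w(0)^q$. The criterion therefore measures the distance from $\tilde f$ to $\gamma f$ rather than to $f$. This adds a term of order $h^2$, which dominates the squared bias of order $h^4$.

Every continuous probability kernel with its maximum at zero has $w(0)>R$. The ratio is $\sqrt2$ for the Gaussian kernel and $5/4$ for the Epanechnikov kernel. The criterion built with indicator weights for $A$ corresponds to $\gamma=1$. So does the bimodal kernel $(1+av^2)\phi(v)/(1+a)$, where $\phi$ is the standard normal density and $a\approx1.07$ solves $3a^2=4(\sqrt2-1)(1+a)$.

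For example, let $p=q=1$ and $k=0$, with $w=\phi$ and $Y\sim N(0,1)$ independent of $A$. Then $\hat h\sim\{(1+\sqrt2)/\nu\}^{1/3}$, whereas the optimal bandwidth is asymptotic to $\{4/(3\nu)\}^{1/5}$.

Finally, the rates depend on $\nu$ rather than $n$. Recording $A$ more precisely lowers $\tau$, and so makes the relative error of this boundary solution larger in order, as long as $\nu\to\infty$.

## 4. The labor market application revisited

The application in [7] has $n=872$ observations. Age and log income are treated as continuous, each with its own bandwidth, and age takes at most 43 values. The number $t$ of ordered pairs of distinct observations with equal ages is therefore at least $872^2/43-872>16800$.

Take the Gaussian kernel and set every categorical smoothing parameter at its maximum. Then

$$\lim_{h\to\infty}\lim_{g\to0}\frac{Ngh}{R^2}\,CV=\frac{n+t}{n^2}-\frac{4t}{n(n-1)}<0.$$

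So for these data the Gaussian criterion is unbounded below, whatever the incomes are. A descent method may stop at a stationary point, where Theorem 2.1 applies. It may instead follow the age bandwidth towards zero, the case described asymptotically by Theorem 3.2. This does not contradict the theorems of [7], which assume a density, or the classification rates reported there. It shows that the theory does not extend to data of this kind with the rate one would hope for.

## 5. Possible extensions

Three questions remain. (i) Section 2 uses the positivity and monotonicity of the Gaussian Fourier transform, and we do not know what replaces its bounds for compactly supported kernels. (ii) Theorem 3.1 does not cover a search on perturbed data that is stopped by a lower boundary chosen by the user. (iii) Our arguments are specific to least squares for the joint density. The corresponding limits for likelihood cross-validation, which is used in the simulations of [8], would be of interest.

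## Appendix A

This appendix proves Theorems 2.1 and 2.2, so $w$ is Gaussian. The supporting lemmas follow the main proofs.

**Some notation.** Put $r_t=1-\lambda_tc_t/(c_t-1)\in[0,1]$. The $t$th factor of $L$ is the matrix $r_tI+(1-r_t)\mathbf 1\mathbf 1'/c_t$. Hence $L$ has a square root $L^{1/2}$ with nonnegative entries, obtained by replacing $r_t$ with $\sqrt{r_t}$. The largest entry of $L$ is its diagonal entry $L_0\ge1/N$.

Identify $\mathcal D$ with $\prod_t\mathbb Z_{c_t}$. The Fourier transform of $K$ is

$$\psi(\chi,\omega)=\ell_\chi e^{-s/2},\qquad\ell_\chi=\prod_{t:\chi_t\ne0}r_t,\qquad s=\sum_{l=1}^ds_l,\qquad s_l=b_l^2\omega_l^2.$$

Integrals over frequencies mean $N^{-1}\sum_\chi(2\pi)^{-d}\int d\omega$. Thus $K_0:=K(z,z)=\int\psi$. Set $s_0=\sum_{t:\chi_t\ne0}(1-r_t)$ and $\theta=(n-1)/n$. For a finite signed measure $\mu$ with Fourier transform $\varphi_\mu$, and for $0\le l\le d$, define

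$$m(\mu)=\frac1{K_0}\int\psi|\varphi_\mu|^2,\qquad\|\mu\|_l^2=\frac1{K_0}\int\psi(1-\theta\psi)s_l|\varphi_\mu|^2,\qquad\mathcal E(\mu)=\sum_{l=1}^d\|\mu\|_l^2.$$

For the empirical measure $P_n$ we have $\mathcal N=n\,m(P_n)$ and

$$CV=\int\psi^2|\varphi_{P_n}|^2-\frac2\theta\int\psi|\varphi_{P_n}|^2+\frac2{n-1}\int\psi.$$

Let $D_l=b_l\,\partial/\partial b_l$ for $l\ge1$, and $D_0=-\sum_tr_t(1-r_t)\,\partial/\partial r_t$. Then $D_l\psi=-s_l\psi$ for all $l$, and so

$$D_lCV=\frac{2K_0}{n-1}\big(n\|P_n\|_l^2-e_l\big),\qquad e_l=\frac1{K_0}\int\psi s_l.\tag{A.1}$$

Here $e_l=1$ for $l\ge1$, and $e_0\le k$. At a stationary point all $d+1$ of these derivatives vanish.

We can write $\|\mu\|_l^2=\iint\kappa_l\,d\mu\,d\mu$. Put $v_j=(u_j-u_j')/b_j$. For $l\ge1$,

$$\kappa_l(z,z')=\frac{L(x,x')}{L_0}(1-v_l^2)e^{-|v|^2/2}-\frac{\theta L^2(x,x')}{2^{1+d/2}L_0}\Big(1-\frac{v_l^2}2\Big)e^{-|v|^2/4},\tag{A.2}$$

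where $L^2$ is the matrix square. Likewise $\kappa_0$ is a combination of $e^{-|v|^2/2}$ and $e^{-|v|^2/4}$. For fixed $\mathcal D$, all coefficients are bounded and Lipschitz in $\lambda$.

**Proof of Theorem 2.1.** (i) By (A.1), the hypothesis says that $\mathcal E(P_n)\le d/n$. Apply Lemma A.1.

(ii) By truncation and mollification, there is a smooth compactly supported density $u$ for which (2.4) is as close to equality as we wish. Partition $\mathbb R^d$ into cubes $Q$ of side $n^{-1/(d+2)}$. In each cube draw $\lfloor n\int_Qu\rfloor$ points from $u$ conditioned on $Q$. Draw the remaining $o(n)$ points from the normalized remainder of $nu$, all draws being independent. Then $EP_n=u$.

Take the common bandwidth $tn^{-1/(4+d)}$, with $t$ fixed. By (A.2), $\mathcal E(\delta_z-\delta_{z'})=o(1)$ uniformly over pairs in the same cube, while $\mathcal E(\delta_z)\le d$. Independence gives

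$$E\,\mathcal E(P_n-u)=o(1/n),\qquad E\,m(P_n-u)\le1/n.$$

Dominated convergence gives

$$n\mathcal E(u)\to\tfrac12(2\pi)^{d/2}t^{4+d}\|\Delta u\|^2,\qquad n^{d/(4+d)}m(u)\to(2\pi)^{d/2}t^d\|u\|^2.$$

By the triangle inequality, the same limits hold in probability with $P_n$ in place of $u$.

Let $t_0$ make the first limit equal to $d$, and take $t_-<t_0<t_+$. With probability tending to one, (A.1) shows that $CV$ is decreasing at $t_-$ and increasing at $t_+$. It therefore has a local minimum between them, where $\mathcal N$ is at least its value at $t_-$. Finally,

$$(2\pi)^{d/2}t_0^d\|u\|^2=(8\pi^2d)^{d/(4+d)}\frac{\|u\|^2}{\|\Delta u\|^{2d/(4+d)}}.$$

Taking $t_-$ close to $t_0$ completes the proof. □

**Proof of Theorem 2.2.** We may take $n$ large. Let $\bar P=EP_n$ and work on the event of Lemma A.2. Consider a stationary point with $\max_jh_j\le1$ and $\min_jh_j\le n^{-1/(4+d)}$, since otherwise there is nothing to prove. By (A.1), Lemma A.2 and the triangle inequality,

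$$\eta\le\sqrt n\|\bar P\|_l\le2\quad(1\le l\le d),\qquad\sqrt n\|\bar P\|_0\le C.\tag{A.3}$$

Lemma A.1 then gives $m(\bar P)\le Cn^{-d/(4+d)}$. Since $1-\theta\psi\le n^{-1}+s_0+s/2$ and $m(\bar P)\le1$, (A.3) also gives

$$\frac1{K_0}\int\psi(1-\theta\psi)^2|\varphi_{\bar P}|^2\le C/n.\tag{A.4}$$

Write $K(Z_i,Z_{i'})=G_{ii'}W_h(Y_i-Y_{i'})$, where $W_h$ is the product kernel for $Y$ and $G_{ii'}\ge0$ is nonrandom. For $j\le p$,

$$\int\psi s_{q+j}^2|\varphi_{\bar P}|^2=\frac{h_j^4}{n^2}\sum_{i,i'}G_{ii'}\langle W_h*\partial_j^2f_i,\partial_j^2f_{i'}\rangle\le\frac{B^2h_j^4}{n^2}\sum_{i,i'}G_{ii'}.\tag{A.5}$$

We have $G_{ii'}=\int\rho_i\rho_{i'}$ for nonnegative functions $\rho_i$ on $\mathcal D\times\mathbb R^q$, built from $L^{1/2}$ and the bandwidths $g/\sqrt2$. Since $\max_jh_j\le1$, each $f_i^\circ=W_{h/\sqrt2}*f_i$ gives mass at least $1/4$ to one fixed ball. Every mixture of the $f_i^\circ$ thus has squared norm at least $c$, and

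$$\int\psi|\varphi_{\bar P}|^2=\frac1{n^2}\int\Big\|\sum_i\rho_if_i^\circ\Big\|^2\ge\frac c{n^2}\int\Big(\sum_i\rho_i\Big)^2=\frac c{n^2}\sum_{i,i'}G_{ii'}.\tag{A.6}$$

Cauchy–Schwarz and (A.3)–(A.6) now yield

$$\frac{\eta^2}n\le\|\bar P\|_{q+j}^2\le\Big(\frac Cn\Big)^{1/2}\{Ch_j^4\,m(\bar P)\}^{1/2}\le Ch_j^2\,n^{-1+2/(4+d)}.$$

Hence $h_j\ge cn^{-1/(4+d)}$ for every $j$. □

**Lemma A.1.** *For every probability measure $\mu$, with $m=m(\mu)$ and $\mathcal E=\mathcal E(\mu)$,*

$$m^{1/2}\le\{C_d(8\pi^2\mathcal E)^{d/(4+d)}\}^{1/2}+(\mathcal E/2)^{1/2}.$$

**Proof.** Rescale the coordinates so that every $b_l=1$. Then $K_0=L_0(2\pi)^{-d/2}$. Let $u_x\ge0$ be the convolution of $\sum_{x'}L^{1/2}(x,x')\mu(x',\cdot)$ with the standard normal density on $\mathbb R^d$. Since $L\le L_0$ entrywise, $\sum_x(\int u_x)^2\le L_0$. Since $se^{-s/2}\le2(1-e^{-s/2})\le2(1-\theta\psi)$,

$$\sum_x\|\Delta u_x\|^2=\int\ell_\chi e^{-s}s^2|\varphi_\mu|^2\le2K_0\mathcal E.$$

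Apply (2.4) to each normalized $u_x$, and then Hölder's inequality to the sum over $x$. This gives

$$\frac1{K_0}\sum_x\|u_x\|^2\le\frac{C_d}{K_0}(2K_0\mathcal E)^{d/(4+d)}L_0^{4/(4+d)}=C_d(8\pi^2\mathcal E)^{d/(4+d)}.$$

The difference between $m$ and the left side is $K_0^{-1}\int\psi(1-e^{-s/2})|\varphi_\mu|^2$. By Cauchy–Schwarz and $(1-e^{-s/2})^2\le(1-\theta\psi)s/2$, it is at most $(m\mathcal E/2)^{1/2}$. Solving the resulting quadratic inequality for $m^{1/2}$ proves the lemma. □

**Lemma A.2.** *Under (A) there is a constant $\eta>0$ such that, for large $n$, the following hold with probability at least $1-C/n$.*

(a) *No stationary point has $\min_jh_j<n^{-4}$.*

(b) *For all $\lambda$, all $g$, and all $h\in[n^{-4},1]^p$ with $\min_jh_j\le n^{-1/(4+d)}$,*

$$\sqrt n\|P_n-\bar P\|_l\le1-\eta\quad(1\le l\le d),\qquad\sqrt n\|P_n-\bar P\|_0\le C.$$

**Proof.** By (A.2), $\kappa_l(z,z)\le1-2^{-d/2}/(4N)=:(1-3\eta)^2$ for $l\ge1$. Also $\kappa_0(z,z)\le k$. For all $l$ and $j$,

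$$|\kappa_l|\le Ce^{-v_j^2/8},\qquad|b_j\,\partial\kappa_l/\partial b_j|\le C\min(v_j^2,v_j^{-2}).\tag{A.7}$$

(a) The marginal densities are bounded. So, with probability at least $1-pB/n$, any two of the $Y_i$ differ by at least $n^{-3}$ in every coordinate. If some $h_j<n^{-4}$, then $n\|P_n\|_1^2\le(1-3\eta)^2+Cne^{-n^2/8}<1$. By (A.1), the point is not stationary.

(b) We use Theorem 1.1 of Klein and Rio [6] in the following form. Let the $\xi_i$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le H$. Put $S=\|\sum_i\xi_i\|$ and $\varsigma^2=\sup_{\|e\|\le1}\sum_iE\langle e,\xi_i\rangle^2$. Then

$$P(S\ge ES+x)\le\exp\{-x^2/(2\varsigma^2+4H\,ES+3Hx)\}.$$

Fix the parameters, and take $\xi_i=n^{-1/2}(\delta_{Z_i}-E\delta_{Z_i})$ in the Hilbert space defined by $\|\cdot\|_l$. Then $H\le Cn^{-1/2}$ and $(ES)^2\le\kappa_l(z,z)$. Bounding an operator norm by the Hilbert–Schmidt norm, and using (A.7) and the bounded marginals, we get

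$$\varsigma^2\le\Big(\iint\kappa_l^2\,d\bar P\,d\bar P\Big)^{1/2}\le C(\min_jh_j)^{1/2}.$$

Thus $S\le\kappa_l(z,z)^{1/2}+\eta$, except with probability at most $\exp(-cn^{1/(8+2d)})$.

To make this uniform, we split the parameter set into polynomially many pieces. On each piece, $\kappa_l$ should vary by at most $Cn^{-2}$, uniformly over $x,x',y,y'$ and over $a,a'\in\{A_1,\dots,A_n\}$. Regular grids do this for $\lambda$ and $\log h$. For $g_j$, sum the second bound in (A.7) over the $n^2$ pairs $(A_i,A_{i'})$. The integral of this sum over $\log g_j\in\mathbb R$ is at most $Cn^2$, with tied pairs contributing zero. Hence $O(n^4)$ intervals suffice for each $g_j$.

On each piece $S^2$ varies by at most $C/n$. A union bound over one point from each piece proves (b). □

## Appendix B

This appendix proves Theorems 3.1 and 3.2.

**Proof of Theorem 3.1.** (i) Conditionally on all the $X_i$, $A_i$ and $A_i^*$, Assumption (A) holds for the modified data. By Theorem 2.2, with probability tending to one every stationary point has $\max_jh_j\ge cn^{-1/(4+d)}$.

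Both estimators in the statement have the form

$$\tilde f(x,a,y)=\frac1n\sum_i\alpha_i(x,a)W_h(y-Y_i),\qquad\alpha_i\ge0,\qquad\sum_{x,a}\alpha_i(x,a)=1.$$

Let $\mathcal S$ be the finite support of $(X,A)$. Let $f_Y$ be the density of $Y$, with characteristic function $\varphi$ and empirical characteristic function $\varphi_n$. Let $\zeta\ge0$ be the convolution of $f_Y$ with the standard normal density. Then

$$\begin{aligned}
|\mathcal S|^{1/2}\|\zeta\|J^{1/2}&\ge\sum_{(x,a)\in\mathcal S}\langle(f-\tilde f)(x,a,\cdot),\zeta\rangle\ge\langle f_Y,\zeta\rangle-\frac1n\sum_i(W_h*\zeta)(Y_i)\\
&\ge(2\pi)^{-p}\int e^{-|\xi|^2/2}\Big\{\big(1-e^{-\sum_jh_j^2\xi_j^2/2}\big)|\varphi|^2-|\varphi_n-\varphi|\Big\}\,d\xi.
\end{aligned}$$

The last expression is at least $c\min(1,\max_jh_j^2)-O_p(n^{-1/2})$, and the remainder does not depend on $h$. Since $n^{-1/2}=o(n^{-2/(4+d)})$, the bound follows.

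(ii) Apply Theorem 3.2(ii) to $(X,A^*,Y)$, with $d$ continuous variables and no integer ones. The minimizer over $b\in[n^{-1},1]^d$ has every $b_l\asymp n^{-1/(4+d)}$, so it is a local minimum of the unrestricted criterion. Its integrated squared error for the density of $(X,A^*,Y)$ has order $n^{-4/(4+d)}$. By Cauchy–Schwarz on each unit cube, $J$ is no larger. □

**Notation for Theorem 3.2.** From now on $K$ denotes the kernel $L(x,x')\mathbf 1(a=a')W_h(y-y')$, and also its convolution operator. This operator is a contraction on $L^2$ and on $L^\infty$. We write $K^2$ for the operator square and for its kernel. Define

$$V=\frac{L^2(x,x)R^p}{nh_1\cdots h_p},\qquad B_1=\langle(1-K)f,f\rangle,\qquad B_2=\|(1-K)f\|^2,$$

$$M=V+B_2,\qquad M_\gamma=M+2(\gamma-1)B_1.$$

Note that $1/N\le L^2(x,x)\le1$. For a function $u$, let $S(u)=n^{-1}\sum_iu(Z_i)-Eu(Z_1)$.

**Proof of Theorem 3.2.** Work on the event of Lemma B.2, with $\max_l\hat g_l\le n^{-\delta}$. If $\gamma\ge1$ then $M\le M_\gamma$, and therefore

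$$M_\gamma(\hat h,\hat\lambda)\le(1+o(1))\min M_\gamma,\qquad J=(1+o(1))M\ \text{ uniformly}.\tag{B.1}$$

(i) By Lemma B.1, $M_\gamma\ge c\tau\{(\nu h_1\cdots h_p)^{-1}+|h|^2\}$. At $\lambda=0$ and $h_j=\nu^{-1/(2+p)}$ we have $M_\gamma\le C\tau\nu^{-2/(2+p)}$. So (B.1) gives $|\hat h|\le C\nu^{-1/(2+p)}$ and $\prod_j\hat h_j\ge c\nu^{-p/(2+p)}$. This fixes the order of every $\hat h_j$. The order of $J$ follows from $V\le M\le M_\gamma$.

Under the extra condition, Lemma B.1 gives $B_1\ge c\tau\lambda_t$, so $|\hat\lambda|\le C\nu^{-2/(2+p)}$. At the selected point we then have $B_2=o(V)$, $L^2(x,x)\to1$ and $B_1(\hat h,\hat\lambda)\ge(1-o(1))B_1(\hat h,0)$. Put $y_j=h_j/h_j^*$ and

$$\Phi(h)=\frac{R^p}{nh_1\cdots h_p}+(\gamma-1)\sigma^2\sum_jh_j^2\|\partial_jf\|^2=V_*\Big(\prod_jy_j^{-1}+\frac12\sum_jy_j^2\Big).$$

Lemma B.1 shows that $M_\gamma(\hat h,\hat\lambda)\ge(1-o(1))\Phi(\hat h)$ and $M_\gamma(h^*,0)=(1+o(1))\Phi(h^*)$. The last bracket is coercive on $(0,\infty)^p$, with its unique minimum at $y=(1,\dots,1)$. Hence $\hat h_j/h_j^*\to1$, and $J\sim V\sim V_*$.

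(ii) The comparison that opens (i), with $|h|^4$ in place of $|h|^2$, gives the orders. Optimality is (B.1).

(iii) Take $\lambda=0$ and every $h_j=\epsilon$, where $\epsilon$ is small and fixed. By Lemma B.1, for large $n$,

$$M_\gamma+n^{-1/20}M\le\tau(C\nu^{-1}\epsilon^{-p}+C\epsilon^4-c\epsilon^2)\le-c'\tau.$$

At every point, $M_\gamma-n^{-1/20}M\ge-2B_1\ge-2\|f\|M^{1/2}$. By Lemma B.2 the minimizer must have $M\ge c\tau$, and so $J\ge c\tau$.

(iv) We have $ES(f)^2\le C\tau^{3/2}/n=o(\tau^2)$. At $g_l=\underline g$, $h_j=\nu^{-1/(4+p)}$ and $\lambda=0$, the two lemmas therefore give $CV\le-c\tau\underline g^{-q}$ with probability tending to one. Throughout the search region, $CV\ge-Cn^p/\prod_lg_l$. Thus $\prod_l\hat g_l\le Cn^{p+1}\underline g^q$, and each $\hat g_l\le Cn^{p+1}\underline g\le C/n$. □

**Lemma B.1.** *Under (B1) and (B2)(i), $\|f\|^2\asymp\|\partial_jf\|^2\asymp\tau$ and $\|f\|_\infty\le B\tau^{1/2}$. Uniformly in $\lambda$ and $h\in(0,1]^p$,*

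$$B_1\ge c\tau|h|^2,\qquad B_1\ge\lambda_t\|f-f^{(t)}\|^2,\qquad c\tau|h|^4\le B_2\le C\tau(|h|^2+|\lambda|)^2,$$

$$B_1(h,\lambda)\ge(1-C|\lambda|)B_1(h,0),\qquad B_1(h,0)=\frac{\sigma^2}2\sum_jh_j^2\|\partial_jf\|^2+O(\tau|h|^4).$$

**Proof.** The squared cell probabilities of $(X,A)$ sum to a number in $[\tau/N,\tau]$. This gives the upper bounds on the norms, including $\|\partial_j^2f\|^2\le C\tau$.

For $u\in\mathcal F$, the mass condition gives $\int e^{-|\xi|^2}|\varphi_u|^2\ge c$. The slab $|\xi_j|\le\epsilon$ contributes at most $C\epsilon$ to this integral. Hence

$$\int\min(1,\xi_j^2)^2|\varphi_u|^2\,d\xi\ge c.\tag{B.2}$$

The multiplier of $K$ is $\ell_\chi\omega_h$, where $\ell_\chi$ is as in Appendix A and $\omega_h(\xi)=\prod_j\varphi_w(h_j\xi_j)$. Put $\beta=\sum_jh_j^2\xi_j^2$. Since $w$ is a symmetric density with finite fourth moment,

$$c\min(1,\beta)\le1-\omega_h\le C\beta,\qquad|1-\omega_h-\sigma^2\beta/2|\le C\beta^2.$$

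Also,

$$1-\ell_\chi\omega_h=(1-\ell_\chi)+\ell_\chi(1-\omega_h)\ge\tfrac12(1-\omega_h).$$

Finally, $1-\ell_\chi\le C|\lambda|$, and $1-\ell_\chi\ge\lambda_t$ when $\chi_t\ne0$. The remaining claims follow from Parseval's identity, (B.2) and $\min(1,\beta)\ge h_j^2\min(1,\xi_j^2)$. □

**Lemma B.2.** *Assume (B1) and (B2)(i), and put $\Xi_n=(1-2\gamma)\{\|f\|^2+2S(f)\}$. With probability tending to one,*

$$|R^{-q}g_1\cdots g_q\,CV-\Xi_n-M_\gamma|+|J-M|\le n^{-1/20}M$$

*for all $g$ with $\max_lg_l\le n^{-\delta}$, all $h\in[n^{-1},1]^p$ and all $\lambda$.*

**Proof.** Let $\bar f=n^{-1}\sum_iK(\cdot,Z_i)$. For a kernel $G$, let $U(G)$ be the average of $G(Z_i,Z_j)$ over $i\ne j$. Both $w$ and $w*w$ decrease faster than any power, and $W_h\le Cn^p$. Hence, deterministically,

$$R^{-q}g_1\cdots g_q\,CV=T+O(n^{-2}),\qquad J=J_0+O(n^{-2}),$$

where $T=\|\bar f\|^2-2\gamma U(K)$ and $J_0=\|\bar f-f\|^2$. These errors are negligible because $M\ge c/n$.

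The H-decomposition is $U(G)=\langle Gf,f\rangle+2S(Gf)+U_0(G)$, with $U_0$ degenerate. We also have $\|\bar f\|^2=V+(1-n^{-1})U(K^2)$ and

$$K^2-2\gamma K=(1-K)^2+2(\gamma-1)(1-K)+1-2\gamma.$$

It follows that

$$T-\Xi_n-M_\gamma=2S\big((1-K)^2f+2(\gamma-1)(1-K)f\big)+U_0(K^2-2\gamma K)-U(K^2)/n,$$

$$J_0-M=-2S\big(K(1-K)f\big)+U_0(K^2)-U(K^2)/n.$$

Fix $r\ge2$, write $|\cdot|_r$ for the $L^r$ norm of a random variable, and put $\varrho=\|f\|_\infty/n$. Rosenthal's inequality [4] bounds the $L^r$ norm of a sum of $n$ independent centered variables, each bounded by $H$ and with variance at most $\varsigma^2$, by $C_r(\sqrt n\,\varsigma+H)$. The functions inside $S$ have $L^2$ norm at most $CB_2^{1/2}$ and supremum at most $C\|f\|_\infty$. Both linear terms therefore have $L^r$ norm at most $C_r\{(\varrho M)^{1/2}+\varrho\}$.

Let $G_0$ be the doubly centered version of $K$ or $K^2$. Then $|G_0|\le CnV$ and $\sup_zEG_0(z,Z_1)^2\le C\|f\|_\infty nV$. The variables $d_i=\sum_{j<i}G_0(Z_i,Z_j)$ are martingale differences, so Burkholder's inequality [4] gives $|\sum_id_i|_r\le C_r\sqrt n\max_i|d_i|_r$. Applying Rosenthal's inequality conditionally on $Z_i$, we obtain

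$$|U_0|_r\le C_r\{(\varrho V)^{1/2}+n^{-1/2}V\}.$$

Moreover, $|U(K^2)/n|_r\le C\varrho+|U_0(K^2)|_r$.

By Lemma B.1, $nM\ge c(|h|^{-p}+\nu|h|^4)\ge c\nu^{p/(4+p)}\ge c\nu^{1/5}$ for large $n$. Hence

$$\varrho/M\le C\tau^{1/2}\nu^{-1/5}\le Cn^{-1/5}.$$

Both remainders thus have $L^r$ norm at most $C_rn^{-1/10}M$. Since $r$ is arbitrary, Markov's inequality bounds them by $n^{-1/15}M$ simultaneously on any grid of polynomial size, with probability tending to one.

For $t,t'\in[n^{-1},1]$,

$$|w(v/t)-w(v/t')|\le C\min(n^2|v||t-t'|,|v|^{-1})\le Cn|t-t'|^{1/2},$$

and the same holds for $w*w$. So $T$, $J_0$, $M$ and $M_\gamma$ are Hölder continuous in $(h,\lambda)$, with nonrandom constants polynomial in $n$. Since $M\ge c/n$, a sufficiently fine polynomial grid extends the bound to the whole range. □
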